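\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\hmu}{\widehat{\mu}^{MLE}}
\newcommand{\hga}{\widehat{\gamma}^{MLE}}
\newcommand{\hsi}{\widehat{\sigma}_I^2}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Maximum likelihood for the geodesic Normal distribution\\ on the circle: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}{12cm}
\centerline{\bf Abstract}
We give a short, self-contained proof of the theorem of Coeurjolly and Le Bihan on the geodesic Normal distribution on the circle: the maximum likelihood estimates are given by the intrinsic sample mean and variance, are strongly consistent, and are jointly asymptotically normal with the inverse Fisher information as covariance. The log-likelihood is neither smooth nor concave in the location parameter, a difficulty usually handled by a consistency theorem followed by empirical process theory. We replace both by one application of H\"older's inequality and one of Fubini's theorem. The limit of the rescaled mean squared error of the location estimate follows from the same bound.
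\end{minipage}
\end{center}

\bigskip
Angular data, such as wind directions or phases, are modelled by distributions on the circle $\mathcal{S}^1=\R/2\pi\mathbb{Z}$. Putting the arc length $d_G$ in place of the Euclidean distance in the Gaussian density gives the geodesic Normal distribution $gN(\mu,\gamma)$ of Pennec \cite{Pen06}. For $\mu\in\mathcal{S}^1$ and $\gamma>0$, its density is
$$
f(\theta;\mu,\gamma)=\frac{1}{k(\gamma)}\,e^{-\frac\gamma2 d_G(\mu,\theta)^2},
\qquad k(\gamma):=\int_{-\pi}^{\pi}e^{-\frac\gamma2x^2}dx .
$$
Coeurjolly and Le Bihan \cite[Theorem 4]{CLB10} identified the maximum likelihood estimate (MLE) of $(\mu,\gamma)$ and gave its strong consistency and its central limit theorem (CLT). Our aim is to prove this result, restated below as Theorem~\ref{thm-mle}, with as few tools as possible.

The obstacle is the corner of $\mu\mapsto d_G(\mu,\theta)^2$ at the antipode of $\theta$. In \cite{CLB10}, consistency is drawn from a uniqueness theorem for the intrinsic mean \cite{KS08} and a strong law for sample means on manifolds \cite{BP03}. The CLT is referred to the classical theorem of \cite[p.~463]{LC98}, whose assumptions are not checked. One of them in fact fails. It requires three derivatives on a fixed neighbourhood of the true parameter for almost every observation, whereas any such neighbourhood contains the corner with positive probability.

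The CLT is nevertheless true, and its location part is covered by later work on intrinsic means, beginning with McKilliam, Quinn and Clarkson \cite{MQC12} and Hotz and Huckemann \cite{HH15}. The short argument of \cite[Theorem 4.2]{HH15} starts from Ziezold's strong law and the first order condition. It bounds the variance of a count of observations at a deterministic point and then uses the bound at the sample mean, a step which needs a maximal inequality that is left implicit. On compact manifolds, Hotz, Le and Wood \cite{HLW24} obtain the required uniformity from a Donsker property. Pal \cite{Pal26} shortens their proof by citing \cite[Theorem 5.23]{vdV98}, and notes that this theorem itself rests on bracketing entropy bounds. Nakabayashi \cite{Nak26} also works with bracketing entropy.

The present proof may be summarized as follows. At signed distance $t$ from the true location, the mean squared distance to the data is the sum of an explicit main term and a random remainder $R_n(t)$. This remainder is an integral, so H\"older's inequality and Fubini's theorem give
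$$
|R_n(t)|\le W_n|t|^{9/8}\quad\mbox{for all } t\in[-\pi,\pi],
\qquad\mbox{with } E[W_n^4]=O(n^{-2}).
$$
Since this bound holds on the whole circle, it yields strong consistency and the rate $n^{-1/2}$ in a single step. Since $9/8>1$, it also makes the remainder negligible at that scale. We need no preliminary consistency theorem, uniform law of large numbers, first order condition in $\mu$ or result from empirical process theory. Apart from Slutsky's lemma, the only limit theorems used for Theorem~\ref{thm-mle} are the strong law and the CLT for bounded i.i.d.\ variables.

Several ingredients are borrowed. The expression of the squared distance through the mass near the antipode is that of \cite[Section 3]{HH15}, see also \cite[Lemma 3]{CLB10}, and its integral form is analogous to Knight's identity \cite{Kni98}. Bounding a supremum by a weighted integral with a computable mean is the idea behind the lemma of Garsia, Rodemich and Rumsey \cite{GRR70}, and $W_n$ is a relative of the Anderson--Darling statistic \cite{AD52}. Summing fourth moments is Cantelli's proof of the strong law. The final comparison with the vertex of a parabola is standard, as in the proof of \cite[Theorem 5.23]{vdV98}. Our contribution is the global bound above and the reduction of the asymptotic statements to it. We have not found this argument in earlier work.

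Section~\ref{sec-dist} writes the geodesic distance in the tangent space, and Section~\ref{sec-prop} collects the properties of the $gN$ distribution that we need. In Section~\ref{sec-mle}, we prove the bound and the theorem, and compare the resulting mean squared error with published simulations.

\section{Geodesic distance through the tangent space}\label{sec-dist}

Fix the true parameter $(\mu^\star,\gamma^\star)\in\mathcal{S}^1\times(0,\infty)$, and write the points of the circle as $\mu^\star+t$ with $t\in[-\pi,\pi]$. Let $I_t$ be the segment with endpoints $0$ and $t$. Integrals over $I_t$ are not oriented. For $x,t\in[-\pi,\pi]$,
\begin{equation}\label{eq-dist}
d_G(\mu^\star+t,\mu^\star+x)^2=(x-t)^2-4\pi\big(|x-t|-\pi\big)_+
=(x-t)^2-4\pi\int_{I_t}\mathbf{1}_{\{|x-s|>\pi\}}\,ds .
\end{equation}
The first equality holds because the distance is the smaller of $|x-t|$ and $2\pi-|x-t|$. For the second, we may assume $t\ge0$ by symmetry. For $s\in[0,t]$, the condition $|x-s|>\pi$ then reads $s>x+\pi$, so the positive part and the integral both equal $(t-x-\pi)_+$.

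If $\theta\sim gN(\mu^\star,\gamma^\star)$, then $\theta=\mu^\star+X$, where $X$ has the density
$$
f(x):=\frac{1}{k(\gamma^\star)}\,e^{-\frac{\gamma^\star}2x^2},\qquad x\in[-\pi,\pi].
$$
This density is even, and is strictly decreasing on $[0,\pi]$.

\section{Basic properties of the $gN$ distribution}\label{sec-prop}

\subsubsection*{Intrinsic variance}

Let $E_\gamma$ and $\mathrm{Var}_\gamma$ refer to the law of $X$ when the concentration is $\gamma$. An integration by parts gives
\begin{equation}\label{eq-V}
V(\gamma):=E_\gamma[X^2]=\frac1\gamma\left(1-\frac{2\pi e^{-\gamma\pi^2/2}}{k(\gamma)}\right).
\end{equation}
Define
\begin{equation}\label{eq-J}
J_1(\gamma):=\gamma\left(1-\frac{2\pi e^{-\gamma\pi^2/2}}{k(\gamma)}\right)=\gamma^2V(\gamma),
\qquad
J_2(\gamma):=\frac{k''(\gamma)}{k(\gamma)}-\left(\frac{k'(\gamma)}{k(\gamma)}\right)^2 .
\end{equation}
Differentiating $k$ under the integral sign, as in \cite{CLB10}, we find $k'/k=-V/2$ and $k''/k=E_\gamma[X^4]/4$. Hence
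\begin{equation}\label{eq-der}
(\log k)'=-\tfrac12V,\qquad V'=-2J_2,\qquad J_2(\gamma)=\tfrac14\mathrm{Var}_\gamma[X^2]>0 .
\end{equation}
Moreover $V(0^+)=\pi^2/3$, the value for the uniform law, and $0<V(\gamma)\le1/\gamma$. So $V$ is a decreasing diffeomorphism from $(0,\infty)$ onto $(0,\pi^2/3)$.

\subsubsection*{Fisher information}

When $|X|<\pi$, the function $\log f(\theta;\cdot,\cdot)$ is differentiable at $(\mu^\star,\gamma^\star)$, with gradient
\begin{equation}\label{eq-score}
S(X):=\Big(\gamma^\star X,\ \tfrac12\big(V(\gamma^\star)-X^2\big)\Big)^T .
\end{equation}
Since $E[X]=E[X^3]=0$, this vector is centred and its coordinates are uncorrelated. By (\ref{eq-J}) and (\ref{eq-der}), its covariance matrix, which is the Fisher information, is $J(\gamma^\star):=\mathrm{diag}\big(J_1(\gamma^\star),J_2(\gamma^\star)\big)$.

\subsubsection*{Mass near the antipode}

For $s,t\in[-\pi,\pi]$, set
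$$
p(s):=P(|X-s|>\pi)=\int_{\pi-|s|}^{\pi}f(x)\,dx,\qquad
Q(t):=t^2-4\pi\int_{I_t}p(s)\,ds ,
$$
and let $a:=1-2\pi f(\pi)=J_1(\gamma^\star)/\gamma^\star>0$.

\begin{proposition}\label{prop-Q}
We have $p(s)\le|s|/(2\pi)$, and $Q(t)=at^2+o(t^2)$ as $t\to0$. There is a constant $c>0$ such that $Q(t)\ge ct^2$ on $[-\pi,\pi]$.
\end{proposition}

\begin{proof}
The ratio $p(s)/|s|$ is the average of $f$ over $[\pi-|s|,\pi]$. It therefore increases strictly from $f(\pi)$ to $1/(2\pi)$ as $|s|$ goes from $0$ to $\pi$. Since $Q(t)=2\int_0^{|t|}\big(s-2\pi p(s)\big)ds$, the ratio $Q(t)/t^2$ is positive for $t\neq0$ and tends to $a$ at $0$. It thus extends to a positive continuous function on $[-\pi,\pi]$, and we take for $c$ its minimum.
\end{proof}

\section{Maximum Likelihood Estimation}\label{sec-mle}

\subsection{Notation and preliminary bound}

Let $\theta_i=\mu^\star+X_i$, $i\geq1$, where the $X_i$ are independent copies of $X$, and put
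$$
\Xb:=\frac1n\sum_{i=1}^nX_i,\qquad M_n:=\frac1n\sum_{i=1}^nX_i^2,\qquad
F_n(t):=\frac1n\sum_{i=1}^nd_G(\mu^\star+t,\theta_i)^2 .
$$
The intrinsic sample variance $\hsi$ is the minimum of the continuous function $F_n$ on $[-\pi,\pi]$. The intrinsic sample mean set $\widehat{\mu}^I$ consists of the points $\mu^\star+t$ such that $F_n(t)=\hsi$. With $p_n(s):=n^{-1}\sum_{i=1}^n\mathbf{1}_{\{|X_i-s|>\pi\}}$, averaging (\ref{eq-dist}) over the sample gives
\begin{equation}\label{eq-F}
F_n(t)=M_n-2\Xb\,t+Q(t)+R_n(t),\qquad R_n(t):=4\pi\int_{I_t}\big(p(s)-p_n(s)\big)ds .
\end{equation}
Recall also that bounded, centred, i.i.d.\ variables $\xi_i$ satisfy
\begin{equation}\label{eq-four}
E\bigg[\Big(\frac1n\sum_{i=1}^n\xi_i\Big)^4\bigg]
=\frac{nE[\xi_1^4]+3n(n-1)E[\xi_1^2]^2}{n^4}\le\frac{3E[\xi_1^4]}{n^2}.
\end{equation}

\begin{lemma}\label{lem-R}
There are random variables $W_n\geq0$ with $E[W_n^4]=O(n^{-2})$ such that $|R_n(t)|\le W_n|t|^{9/8}$ for all $t\in[-\pi,\pi]$ simultaneously.
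\end{lemma}

\begin{proof}
Define $W_n$ by
$$
W_n^4:=(4\pi)^4\int_{-\pi}^{\pi}\frac{\big(p_n(s)-p(s)\big)^4}{|s|^{3/2}}\,ds .
$$
By H\"older's inequality, and because $|s|\le|t|$ on $I_t$,
$$
R_n(t)^4\le(4\pi)^4\,|t|^3\int_{I_t}\big(p_n(s)-p(s)\big)^4ds\le|t|^{9/2}\,W_n^4 .
$$
For fixed $s$, the centred variables $\xi_i=\mathbf{1}_{\{|X_i-s|>\pi\}}-p(s)$ satisfy $E[\xi_1^4]\le E[\xi_1^2]\le p(s)\le|s|/(2\pi)$. Fubini's theorem and (\ref{eq-four}) then give
$$
E[W_n^4]\le\frac{3(4\pi)^4}{2\pi n^2}\int_{-\pi}^{\pi}|s|^{-1/2}ds ,
$$
and the last integral is finite.
\end{proof}

\subsection{Maximum Likelihood Estimate and its asymptotics}

The log-likelihood of $\theta_1,\ldots,\theta_n$, as a function on $\mathcal{S}^1\times(0,\infty)$, is
\begin{equation}\label{eq-lik}
\ell(\mu^\star+t,\gamma)=-n\Big(\log k(\gamma)+\frac\gamma2F_n(t)\Big).
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{CLB10}}]\label{thm-mle}
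Let $\mu^\star\in\mathcal{S}^1$ and $\gamma^\star>0$.\\
$(i)$ For $n\ge2$, almost surely $0<\hsi<\pi^2/3$, and the maximizers $(\hmu,\hga)$ of $\ell$ are exactly the pairs with $\hmu\in\widehat{\mu}^I$ and $\hga=V^{-1}(\hsi)$.\\
$(ii)$ Almost surely, $(\hmu,\hga)\to(\mu^\star,\gamma^\star)$ as $n\to\infty$, uniformly over the choice of $\hmu$ in $\widehat{\mu}^I$.\\
$(iii)$ For every measurable choice of $\hmu$,
$$
\sqrt n\,\big(\hmu-\mu^\star,\ \hga-\gamma^\star\big)^T\stackrel{d}{\to}\mathcal{N}\big(0,J^{-1}(\gamma^\star)\big),
$$
where $J(\gamma^\star)=\mathrm{diag}\big(J_1(\gamma^\star),J_2(\gamma^\star)\big)$ is the Fisher information matrix, with entries given by (\ref{eq-J}).
\end{theorem}

The condition $n\ge2$ is necessary, since the likelihood of one observation is unbounded in $\gamma$. In $(iii)$, as in \cite{CLB10}, the difference $\hmu-\mu^\star$ is unwrapped: it stands for the corresponding minimizer $\tau_n\in[-\pi,\pi]$ of $F_n$. The smallest minimizer is one measurable choice.

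In \cite{CLB10}, the point $\mu^\star+\pi$ is removed from the parameter space. This makes no difference, because almost surely it does not belong to $\widehat{\mu}^I$. Indeed, let $Y_i\in[0,2\pi)$ be equal to $X_i$ modulo $2\pi$. The parabola $n^{-1}\sum_i(Y_i-t)^2$ lies above the periodic function $F_n$ and touches it at $t=\pi$. If $\pi$ minimizes $F_n$, it therefore minimizes the parabola, so that $\sum_iY_i=n\pi$. This event has probability zero.

\begin{proof}
$(i)$ Almost surely $\theta_1\ne\theta_2$, so $\hsi>0$. The average of $F_n$ over $[-\pi,\pi]$ is $\pi^2/3$, and $F_n$ is not constant, being piecewise quadratic with leading coefficient $1$. Hence $\hsi<\pi^2/3$. For each $\gamma>0$, (\ref{eq-lik}) shows that $\ell(\cdot,\gamma)$ is maximal exactly on $\widehat{\mu}^I$. By (\ref{eq-der}), the derivative in $\gamma$ of this maximal value is $\frac n2\big(V(\gamma)-\hsi\big)$, which is positive before $V^{-1}(\hsi)$ and negative after it.

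\medskip\noindent
$(ii)$ Let $B_n:=2|\Xb|+\pi^{1/8}W_n$. By (\ref{eq-four}) and Lemma~\ref{lem-R}, $E[B_n^4]=O(n^{-2})$. Thus $\sum_nB_n^4$ has a finite expectation, and $B_n\to0$ almost surely. Let $\tau_n\in[-\pi,\pi]$ be any minimizer of $F_n$. Since $F_n(0)=M_n$, we get from (\ref{eq-F}), Proposition~\ref{prop-Q} and Lemma~\ref{lem-R} that
$$
0\le M_n-\hsi=2\Xb\,\tau_n-R_n(\tau_n)-Q(\tau_n)\le B_n|\tau_n|-c\,\tau_n^2 .
$$
Consequently
\begin{equation}\label{eq-key}
|\tau_n|\le B_n/c\qquad\mbox{and}\qquad 0\le M_n-\hsi\le B_n^2/c .
\end{equation}
The first bound is the uniform consistency of $\hmu$. The second, with the strong law for $M_n$, shows that $\hsi\to V(\gamma^\star)$ almost surely. Hence $\hga\to\gamma^\star$ by continuity of $V^{-1}$.

\medskip\noindent
$(iii)$ By Markov's inequality and (\ref{eq-key}), the variables $\Xb$, $W_n$, $B_n$ and $\tau_n$ are all $O_P(n^{-1/2})$. Completing the square in (\ref{eq-F}) gives
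$$
F_n(t)=M_n-\frac{\Xb^2}{a}+a\Big(t-\frac{\Xb}{a}\Big)^2+\varepsilon_n(t),
\qquad \varepsilon_n(t):=Q(t)-at^2+R_n(t).
$$
For any random $t_n\in[-\pi,\pi]$ with $t_n=O_P(n^{-1/2})$, Proposition~\ref{prop-Q} and Lemma~\ref{lem-R} yield
$$
|\varepsilon_n(t_n)|\le|Q(t_n)-at_n^2|+W_n|t_n|^{9/8}=o_P(n^{-1})+O_P(n^{-17/16})=o_P(n^{-1}).
$$
Let $T_n:=\Xb/a$ on the event $\{|\Xb|\le a\pi\}$, whose probability tends to one, and $T_n:=0$ elsewhere. On this event, the inequality $F_n(\tau_n)\le F_n(T_n)$ reads
$$
a\big(\tau_n-\Xb/a\big)^2\le\varepsilon_n(T_n)-\varepsilon_n(\tau_n)=o_P(n^{-1}).
$$
Since $a=J_1(\gamma^\star)/\gamma^\star$, we conclude that
$$
\hmu-\mu^\star=\tau_n=\frac{\gamma^\star\Xb}{J_1(\gamma^\star)}+o_P(n^{-1/2}).
$$
Next, $\hsi=M_n+O_P(n^{-1})$ by (\ref{eq-key}), and $M_n-V(\gamma^\star)=O_P(n^{-1/2})$. By (\ref{eq-der}), the derivative of $V^{-1}$ at $V(\gamma^\star)$ is $-1/(2J_2(\gamma^\star))$, so
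$$
\hga-\gamma^\star=\frac{V(\gamma^\star)-M_n}{2J_2(\gamma^\star)}+o_P(n^{-1/2}).
$$
In terms of the score (\ref{eq-score}), the last two displays say that
$$
\sqrt n\,\big(\hmu-\mu^\star,\ \hga-\gamma^\star\big)^T
=J^{-1}(\gamma^\star)\,\frac1{\sqrt n}\sum_{i=1}^nS(X_i)+o_P(1).
$$
The vectors $S(X_i)$ are i.i.d., bounded and centred, with covariance $J(\gamma^\star)$. The classical CLT and Slutsky's lemma complete the proof.
\end{proof}

\subsection{Mean squared error and comparison with simulations}

The simulations of \cite{CLB10} report mean squared errors (MSE), which convergence in distribution alone does not control. Convergence of moments for intrinsic means on the circle is known from Hundrieser, Eltzner and Huckemann \cite[Section 3.2]{HEH20}, who use a general moment theorem for M-estimators. In the present model, the case of the second moment follows at once from (\ref{eq-key}).

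\begin{proposition}\label{prop-mse}
As $n\to\infty$, $n\,E\big[d_G(\hmu,\mu^\star)^2\big]\to1/J_1(\gamma^\star)$.
\end{proposition}

\begin{proof}
We have $d_G(\hmu,\mu^\star)=|\tau_n|$ and $E[(n\tau_n^2)^2]\le n^2E[B_n^4]/c^4=O(1)$. The sequence $n\tau_n^2$ is thus uniformly integrable, and Theorem~\ref{thm-mle}$(iii)$ gives the limit of its mean.
\end{proof}

Table~\ref{tab-mse} sets this limit against the values reported in \cite[Table 2]{CLB10} for the largest sample size used there.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccc}
\hline
 & $\gamma^\star=0.5$ & $\gamma^\star=1$ & $\gamma^\star=5$ & $\gamma^\star=10$\\
\hline
$1/(nJ_1(\gamma^\star))$ & 0.0047 & 0.0020 & 0.0004 & 0.0002\\
Empirical MSE in \cite{CLB10} & 0.0048 & 0.0020 & 0.0004 & 0.0002\\
\hline
\end{tabular}
\end{center}
\caption{Asymptotic and empirical MSE of $\hmu$ for $n=500$.}\label{tab-mse}
\end{table}

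\end{document}
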